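# Gradient Descent Provably Minimizes a Boundary Energy on Separable Data without a Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

On a finite separable sample, gradient descent on the cross-entropy loss converges in direction to the maximum-margin classifier. This principle makes no prediction for a continuous distribution whose classes touch, because every perfect classifier then has margin zero. In this work, we determine the implicit bias in that setting for multiclass linear and kernel classifiers. We first show that the answer is not a limit of maximum-margin solutions, which can remain random as the sample size grows. We then construct a convex boundary energy and prove, under a regularity assumption on the class boundaries and the density, that gradient descent converges in direction to its minimizer from every initialization. So does one-pass stochastic gradient descent with vanishing steps. When the density is positive at the boundary, the limit maximizes the harmonic mean of the slope of the score across the boundary, and the loss of gradient descent decays as $t^{-1/3}$ with an explicit constant. With $n$ samples and finite-dimensional features, the same limit governs all times $1\ll t\ll n^3$, and the exponent $3$ is sharp. We also prove a conditional counterpart for analytic homogeneous networks.

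## 1 Introduction

A classification model usually has many parameter settings that fit the data perfectly, and the training algorithm decides which one is returned. For gradient descent (GD) on the cross-entropy loss, the standard description of this choice is margin maximization (Soudry et al., 2018).

The theory has developed in three directions. For linear models, it covers multiclass losses, non-separable samples and stochastic gradients (Ravi et al., 2024; Ji and Telgarsky, 2019; Nacson et al., 2019). For general losses, it relates GD to the regularization path (Ji et al., 2020). For homogeneous networks, it gives convergence to stationary points of the margin (Lyu and Li, 2020; Ji and Telgarsky, 2020). All of these results fix a finite sample and let the training time grow.

Training on fresh samples instead follows the population loss. If the inputs are continuous and two classes touch, then all perfect classifiers have margin zero, and for a kernel model they can form an infinite-dimensional cone. To our knowledge, it has remained open whether GD converges in direction in this setting and, if so, which classifier it selects. We answer both questions for linear and kernel classifiers with regular class boundaries.

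**Contributions.**

- We show that the maximum-margin direction can have a non-degenerate random limit as the sample grows (Proposition 3.2). We construct a deterministic variational problem that replaces margin maximization (Theorem 4.1).
- We prove that GD and one-pass stochastic gradient descent (SGD) converge to its solution after an explicit rescaling (Theorem 5.1). Directional convergence can fail if the density is discontinuous at one point (Proposition 5.2).
- We show that GD on $n$ samples follows the same limit for a polynomially long time, and we find the sharp length of this period for finite-dimensional features (Theorem 5.3).
- For analytic homogeneous networks that approach regular separators, we prove directional convergence, stationarity of the limit, and the exact decay of the loss (Theorem 5.4).

**Notation.** Let $\ell(v)=\log(1+e^{-v})$ and $v_+=\max(v,0)$. The measure $\sigma$ is $(d-1)$-dimensional surface measure, or counting measure when $d=1$. We write $\rightharpoonup$ for weak convergence. Positive constants $c,C$ may change between lines.

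## 2 Related Work

**Implicit bias on finite samples.** Recent work treats stochastic steepest descent (Li et al., 2026) and the early stage of logistic regression (Bao, 2026), still with the sample margin as the reference. Rosset et al. (2004) connected regularization paths to margins. Ji et al. (2020) showed, for linear classification on finite samples, that if either GD or the regularization path converges in direction, then both converge to the same limit. Our proof also compares these two paths, through an inequality that needs no margin and allows gradient noise.

**Population losses.** Frei et al. (2021) bounded the classification error of GD under anti-concentration near the boundary, without identifying a limit among perfect classifiers. The closest works on rates are Liu et al. (2026) and Kühn et al. (2026). They obtained the exponent $1/3$ by asymptotic calculations in softmax teacher–student models, and the latter attributes it to a boundary layer. The exponent and this mechanism are therefore not new. We prove the law for general densities and feature maps and identify the limiting direction, which need not be the teacher's. Wu and Cao (2026) used a one-dimensional form of the layer rescaling in Appendix B to find the limiting ratio of two attention coefficients.

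**Variational limits and tame geometry.** Theorem 4.1 is a Mosco convergence statement, and the stability of convex gradient flows under such convergence is classical (Attouch, 1984). Our argument for discrete and stochastic iterates is self-contained. For networks we use the inequality of Kurdyka (1998). Inequalities of this type were used for directional convergence on finite samples by Ji and Telgarsky (2020).

## 3 Preliminaries

This section defines the data and the algorithms, and then explains why the finite-sample theory does not determine the answer.

### 3.1 Separable Data without a Margin

Let $\Omega\subset\mathbb R^d$ be bounded and open. Let $\Phi$ be a $C^1$ map from a neighborhood of $\overline\Omega$ into a separable Hilbert space $\mathcal H$, with $\|\Phi\|\le B$ on $\Omega$. A parameter $W=(w_1,\dots,w_K)\in\mathcal H^K$ has scores $f_i^W(x)=\langle w_i,\Phi(x)\rangle$. Write $f_{ij}^W=f_i^W-f_j^W$ and $\|W\|^2=\sum_i\|w_i\|^2$.

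Labels come from a teacher $W^\circ$ through $y(x)=\arg\max_i f_i^{W^\circ}(x)$. Put $g_{ij}=f_{ij}^{W^\circ}$, and let $m(x)$ be the gap between the two largest teacher scores. For $i\ne j$, let $\Gamma_{ij}$ be the set of points of $\overline\Omega$ where both $i$ and $j$ attain the largest teacher score. The *interface* $\Sigma_{ij}$ consists of the points of $\Gamma_{ij}\cap\Omega$ where no third class attains it.

**Assumption 3.1.**

1. For all $i\ne j$, $\nabla g_{ij}\ne0$ on $\Gamma_{ij}$ and $\sigma(\Gamma_{ij}\setminus\Sigma_{ij})=0$.
2. Some interface is nonempty.
3. The input has density $\rho=q\,m^{\kappa-1}$ on $\Omega$, where $\kappa\ge1$ and $q$ is bounded, continuous and positive.

The main case is $\kappa=1$, where $\rho$ is any bounded, continuous, positive density. Larger $\kappa$ lets the density vanish at the interfaces.

### 3.2 Loss and Algorithms

Define
$$
l(W;x)=\log\sum_{j=1}^K e^{f_j^W(x)-f_{y(x)}^W(x)},\qquad \mathcal L(W)=\mathbb E\,l(W;x).
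$$
Let $\widehat{\mathcal L}$ be the average of $l$ over $n$ independent samples. From an arbitrary fixed $W_0$, we run $W_{t+1}=W_t-\eta_tG_t$ with deterministic steps satisfying
$$
0<\eta_t\le \frac1{2B^2},\qquad s_t:=\sum_{k<t}\eta_k\to\infty.
$$
*Population GD* uses $G_t=\nabla\mathcal L(W_t)$. *One-pass SGD* uses $G_t=\nabla l(W_t;x_t)$ with a fresh sample $x_t$. *Empirical GD* uses $G_t=\nabla\widehat{\mathcal L}(W_t)$.

**Running example.** Take $\Omega=(-3,3)$, $\Phi(x)=(x,1)$, $\kappa=1$, and teacher scores $(-x-1,\,0,\,x-1)$. The three classes meet at $-1$ and $1$. Let $\alpha(W)$ and $\beta(W)$ be the slopes of $f_{21}^W$ and $f_{32}^W$.

**Proposition 3.2.** *In the running example, let $W_n^{\rm mm}$ minimize $\|W\|$ subject to $f^W_{y(x)j}(x)\ge1$ for all $n$ sample points $x$ and all $j\ne y(x)$. Then*
$$
\frac{\alpha(W_n^{\rm mm})}{\beta(W_n^{\rm mm})}\longrightarrow\frac{\rho(-1)}{\rho(1)}\cdot\frac{X_+}{X_-}\quad\text{in distribution},
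$$
*where $X_+$ and $X_-$ are independent $\mathrm{Gamma}(2,1)$ variables.*

Appendix A contains the proof. The maximum-margin direction is asymptotically set by four sample points, so it does not concentrate.

## 4 Construction of the Limit

Let $\mathcal C$ be the closed convex cone of parameters $W$ with $f^W_{y(x)j}(x)\ge0$ almost surely for every $j$. On $\Sigma_{ij}$, set
$$
\nu=\frac{\nabla g_{ij}}{\|\nabla g_{ij}\|},\qquad a_W=\partial_\nu f_{ij}^W,\qquad h=q\,\|\nabla g_{ij}\|^{\kappa-1}.
$$
The weight $h$ depends only on the distribution, since $\rho(z+s\nu)\sim h(z)|s|^{\kappa-1}$ as $s\to0$. For $W\in\mathcal C$, the function $f_{ij}^W$ is nonnegative on one side of $\Sigma_{ij}$ and nonpositive on the other. It therefore vanishes on $\Sigma_{ij}$, where its gradient is $a_W\nu$ with $a_W\ge0$.

For $W\in\mathcal C$, define the *boundary energy*
$$
\mathcal E(W)=c_\kappa\sum_{i<j}\int_{\Sigma_{ij}}\frac{h}{a_W^{\kappa}}\,d\sigma,\qquad c_\kappa=2\int_0^\infty v^{\kappa-1}\ell(v)\,dv.
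$$
Set $\mathcal E=\infty$ outside $\mathcal C$. Note that $c_1=\pi^2/6$. Finally, put
$$
F_r(V)=r^\kappa\mathcal L(rV),\qquad J_r=F_r+\tfrac12\|\cdot\|^2,\qquad J=\mathcal E+\tfrac12\|\cdot\|^2.
$$

**Theorem 4.1.** *Under Assumption 3.1, the following hold.*

1. *If $r_n\to\infty$ and $V_n\rightharpoonup V$, then $\liminf_n F_{r_n}(V_n)\ge\mathcal E(V)$.*
2. *If $V\in\mathcal C+\delta W^\circ$ with $\delta>0$, then $F_r(V)\to\mathcal E(V)<\infty$ as $r\to\infty$.*
3. *$J$ has a unique minimizer $W^\star$. It satisfies $\|W^\star\|^2=\kappa\,\mathcal E(W^\star)>0$, and $\inf J_r\to J(W^\star)$.*

Appendix B contains the proof. Since $\mathcal E$ is homogeneous of degree $-\kappa$, the direction of $W^\star$ minimizes $\mathcal E$ on the unit sphere. For $\kappa=1$, it maximizes the density-weighted harmonic mean of the slope $a_W$ along the interfaces.

**Key intuition.** When the scores are multiplied by a large $r$, the loss concentrates in a layer around the interfaces. At a point with slope $a$, the layer has width about $1/(ra)$ and contributes about $c_\kappa h/(ra)^\kappa$. Shifting the decision boundary cannot reduce this leading term, because the density is asymptotically symmetric and $\ell$ is convex.

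In the running example, a parameter in $\mathcal C$ with $\sum_iw_i=0$ has $\|W\|^2=\frac43(\alpha^2+\beta^2)$ and $\mathcal E=\frac{\pi^2}6\big(\rho(-1)/\alpha+\rho(1)/\beta\big)$. Hence
$$
\alpha(W^\star)=\tfrac12\big(\pi^2\rho(-1)\big)^{1/3},\qquad \beta(W^\star)=\tfrac12\big(\pi^2\rho(1)\big)^{1/3}.\tag{1}
$$

## 5 Training Dynamics

We now show that training finds $W^\star$. Define
$$
r_t=\big((\kappa+2)s_t\big)^{1/(\kappa+2)}.
$$

**Population training.**

**Theorem 5.1.** *Under Assumption 3.1, the following hold for every initialization.*

1. *Population GD satisfies*
$$
\|W_t/r_t-W^\star\|\to0,\qquad r_t^\kappa\,\mathcal L(W_t)\to\|W^\star\|^2/\kappa.
$$
2. *One-pass SGD satisfies*
$$
\limsup_t\mathbb E\|W_t/r_t-W^\star\|^2\le C\limsup_t\eta_t,
$$
*where $C$ depends only on the distribution, $\Phi$ and $W^\circ$.*

Appendix C contains the proof. For $\kappa=1$ and a constant step $\eta$, the loss of GD is asymptotic to $\|W^\star\|^2(3\eta t)^{-1/3}$. The next result, proved in Appendix D, shows that continuity of $q$ cannot be replaced by upper and lower bounds.

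**Proposition 5.2.** *For the features and labels of the running example, there is a density, bounded above and away from zero and continuous except at $-1$, for which population GD does not converge in direction.*

**Training on a finite sample.**

**Theorem 5.3.** *Under Assumption 3.1, run empirical GD on $n$ samples for $T=T_n\to\infty$ steps.*

1. *If $s_T=o(n)$, or if $\dim\mathcal H<\infty$ and $s_T=o(n^{1+2/\kappa})$, then $W_T/r_T\to W^\star$ in probability.*
2. *If $s_T/n^{1+2/\kappa}\to\infty$, then $W_T/r_T\to0$ in probability.*

Appendix E contains the proof. In the running example with a constant step, GD points in the direction (1) at times $1\ll t\ll n^3$. Throughout this range it differs from the random direction of Proposition 3.2.

**Homogeneous networks.** Now take labels $y(x)\in\{\pm1\}$ and the loss $\mathcal L(\theta)=\mathbb E\,\ell(yf_\theta(x))$. Suppose that $f_\theta(x)$ is jointly real analytic, for $\theta$ in an open cone of $\mathbb R^p$ and $x$ near $\overline\Omega$. Suppose also that $f_{c\theta}=c^Lf_\theta$ for all $c>0$, where $L>0$. Examples include bias-free networks with a power activation, and networks with analytic activations, normalized hidden weights and a linear output layer.

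Let the class boundary be a nonempty compact hypersurface $\Sigma\subset\Omega$, near which $\rho$ is positive and analytic. Call $\theta$ a *regular separator* if the zero set of $f_\theta$ in $\overline\Omega$ is $\Sigma$, $\nabla_xf_\theta\ne0$ on $\Sigma$, and $y=\operatorname{sign}f_\theta$ on $\Omega\setminus\Sigma$. On the set $\mathcal M$ of unit-norm regular separators, put
$$
\mathcal E(u)=\frac{\pi^2}6\int_\Sigma\frac{\rho}{\|\nabla_xf_u\|}\,d\sigma.
$$
The set $\mathcal M$ may have singularities. Appendix F fixes a locally finite partition of $\mathcal M$ into analytic manifolds, called strata, that depends only on the network and the distribution.

**Theorem 5.4.** *Let $\dot\theta_t=-\nabla\mathcal L(\theta_t)$. Suppose that $\|\theta_t\|\to\infty$ and that every accumulation point of $\theta_t/\|\theta_t\|$ lies in $\mathcal M$. Then $\theta_t/\|\theta_t\|$ converges to a point $u^\star$ that is critical for $\mathcal E$ on its stratum, and*
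$$
\|\theta_t\|^{L+2}\sim L(L+2)\,\mathcal E(u^\star)\,t,\qquad \mathcal L(\theta_t)\sim\mathcal E(u^\star)\,\|\theta_t\|^{-L}.
$$
*The hypotheses hold for a nonempty open set of initializations if $\mathcal E$ is constant on a nonempty compact set $\mathcal K\subset\mathcal M$ and strictly larger at all other nearby points of $\mathcal M$.*

Appendix F contains the proof. Homogeneity of degree $L$ thus changes the loss exponent from $1/3$ to $L/(L+2)$.

## 6 Proof Sketch

We outline the proof of Theorem 5.1. The gradient of $F_r$ is hard to control, because moving $V$ by $1/r$ can shift the decision boundary across the whole layer. We therefore work only with values of $F_r$.

In continuous time, $V=W/r$ satisfies $dV/d\log r=-\nabla J_r(V)$. The rescaling thus supplies a ridge penalty. For discrete time, define
$$
R_0=1,\qquad \Delta_t=\eta_tR_t^{-\kappa-1},\qquad R_{t+1}=R_t+\Delta_t.
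$$
Since $s_t\to\infty$, we have $R_t\to\infty$ and $R_{t+1}^{\kappa+2}-R_t^{\kappa+2}=(\kappa+2+o(1))\eta_t$. Hence $R_t/r_t\to1$.

**Lemma 6.1.** *Fix $U$, and put $D_t=\mathbb E\|W_t-R_tU\|^2$ and $\gamma_t=J_{R_t}(U)-\inf J_{R_t}$. Population GD and one-pass SGD satisfy*
$$
\frac{D_{t+1}}{R_{t+1}}\le\frac{D_t}{R_t}+2\gamma_t\Delta_t+\frac{2\eta_t^2\,\mathbb E\|G_t\|^2+2\Delta_t^2\|U\|^2}{R_{t+1}}.
$$
*The same holds for empirical GD, conditionally on the sample, with $\widehat{\mathcal L}$ in place of $\mathcal L$.*

We apply the lemma to $U_\delta=W^\star+\delta W^\circ$. Adding the teacher only increases the slopes, so $\mathcal E(U_\delta)\le\mathcal E(W^\star)$. Theorem 4.1 gives
$$
\gamma_t\to\gamma(\delta):=J(U_\delta)-J(W^\star)\le\tfrac12\|U_\delta\|^2-\tfrac12\|W^\star\|^2,\tag{2}
$$
and the right side vanishes as $\delta\to0$. After summing the lemma, it remains to bound the accumulated squared gradients. The descent property does this for GD, and a regret bound does it for SGD.

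## 7 Conclusions and Limitations

When classes touch along regular boundaries, gradient descent on a linear or kernel model selects the unit-norm classifier of least boundary energy. The same limit describes one-pass training with vanishing steps and a polynomially long period of training on a finite sample.

The analysis assumes noiseless realizable labels and bounded inputs, and it gives no rate for the convergence of the direction. For SGD with a constant step $\eta$, it locates the rescaled iterate only up to $O(\sqrt\eta)$. The network theorem is conditional on approaching regular separators. It concerns binary labels and gradient flow, and it does not cover ReLU activations.

## Appendix A. Proof of Proposition 3.2

Let $b_\pm$ be the lengths of the sample-free intervals around $\pm1$. After multiplication by $n$, the four one-sided distances from $\pm1$ to the sample converge jointly to independent exponential variables with rates $\rho(\pm1)$. Thus $nb_\pm\to X_\pm/\rho(\pm1)$ jointly in distribution. We may assume that all three classes appear in the sample.

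Every feasible $W$ has $f_{21}^W=\alpha(x-\xi_-)$ and $f_{32}^W=\beta(x-\xi_+)$, with $\xi_\pm$ in these intervals. It also has $\alpha\ge\alpha_0:=2/b_-$ and $\beta\ge\beta_0:=2/b_+$. Conversely, $(\alpha_0,\beta_0)$ with the two midpoints is feasible.

Subtracting the mean of the $w_i$ preserves feasibility and does not increase the norm. When $\sum_iw_i=0$,
$$
\|W\|^2=\tfrac13\sum_{i<j}\|w_i-w_j\|^2=\big(\tfrac43+O(b_-+b_+)\big)(\alpha^2+\beta^2).
$$
The minimizer therefore has $\alpha^2+\beta^2\le(1+o_P(1))(\alpha_0^2+\beta_0^2)$. Both $\alpha_0/\beta_0$ and its inverse are tight, so $\alpha/\alpha_0\to1$ and $\beta/\beta_0\to1$ in probability. Since $\alpha_0/\beta_0=b_+/b_-$, the claim follows. ∎

## Appendix B. Proof of Theorem 4.1

For $x$ in class $i$ and any $j\ne i$,
$$
\ell(f_{ij}^W(x))\le l(W;x)\le\sum_{k\ne i}\ell(f_{ik}^W(x)).\tag{3}
$$

**Step 1: local coordinates.** By the implicit function theorem, the compact set $\Gamma_{ij}$ is covered by finitely many open charts $\{z+se:z\in Z,\ |s|<s_0\}$. Here $e$ is a unit vector, $Z\subset\{g_{ij}=0\}$ is a $C^1$ graph over a subset of $e^\perp$ with $\sigma(Z)<\infty$, and $c\le\partial_eg_{ij}\le C$ on the chart. Writing $\chi=\nu\cdot e$, we have $dx=\chi(z)\,d\sigma(z)\,ds$.

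Fix $z\in Z\cap\Sigma_{ij}$ and $v>0$. For large $r$, the points $z+ve/r$ and $z-ve/r$ have labels $i$ and $j$, and
$$
r^{\kappa-1}\rho(z\pm ve/r)\to h(z)\,(v\chi(z))^{\kappa-1}.\tag{4}
$$
For $V\in\mathcal C$, we also have $\partial_ef_{ij}^V(z)=a_V(z)\chi(z)$.

**Step 2: the lower bound outside $\mathcal C$.** Define $Q_{ij}(V)=\mathbb E[\mathbf 1\{y=i\}(f_{ji}^V)_+]$. This function is convex and continuous, so it is weakly lower semicontinuous. By (3), $F_r\ge r^{\kappa+1}Q_{ij}$. If $V\notin\mathcal C$, then some $Q_{ij}(V)$ is positive, and hence $F_{r_n}(V_n)\to\infty$.

**Step 3: the lower bound on $\mathcal C$.** Partition $\bigcup_{i<j}\Sigma_{ij}$ into finitely many Borel pieces, each within one interface and one chart. In each piece, choose increasing compact sets $Z_1\subset Z_2\subset\cdots$ that exhaust it up to a null set. For fixed $k$, consider the slabs
$$
S=\{z+ve/r:z\in Z_k,\ |v|\le k\},
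$$
one for each piece. For large $r$ they are disjoint, lie in $\Omega$, and have label $i$ where $v>0$ and label $j$ where $v<0$. Each has probability $O(r^{-\kappa})$.

Let $y_S=\operatorname{sign}v$ on $S$, let $\bar\ell=\min(\ell,2)$, and define
$$
M_{k,r}(V)=r^\kappa\sum_S\mathbb E\big[\mathbf 1_S\,\bar\ell(r\,y_Sf_{ij}^V)\big].
$$
By (3), $F_r\ge M_{k,r}$ for large $r$.

Suppose $V_n\rightharpoonup V\in\mathcal C$. For $v>0$, put $b_\pm=\pm r_nf_{ij}^{V_n}(z\pm ve/r_n)$. Convexity of $\ell$ gives
$$
\bar\ell(b_+)+\bar\ell(b_-)\ge\min\{2\ell((b_++b_-)/2),\,2\}.
$$
The difference quotients of $\Phi$ converge in norm, and $(V_n)$ is bounded. Hence $(b_++b_-)/2\to v\chi a_V\ge0$, and the right side tends to $2\ell(v\chi a_V)$. Pairing $v$ with $-v$ and using (4) and Fatou's lemma, we obtain
$$
\liminf_nM_{k,r_n}(V_n)\ge\sum_{\text{pieces}}\int_{Z_k}2h\int_0^{k\chi}w^{\kappa-1}\ell(a_Vw)\,dw\,d\sigma.\tag{5}
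$$
As $k\to\infty$, the right side increases to $\mathcal E(V)$. This proves part 1.

**Step 4: the upper bound.** Let $V\in\mathcal C+\delta W^\circ$, so that $f_{ij}^V\ge\delta g_{ij}$ on class $i$. By (3) and part 1, it suffices to show, for each ordered pair $i\ne j$, that
$$
r^\kappa\,\mathbb E[\mathbf 1\{y=i\}\,\ell(rf_{ij}^V)]\to\frac{c_\kappa}2\int_{\Sigma_{ij}}h\,a_V^{-\kappa}\,d\sigma<\infty.\tag{6}
$$
Take a continuous partition of unity, subordinate to the charts, on a neighborhood of $\Gamma_{ij}$. Outside this neighborhood, $g_{ij}\ge c$ on class $i$ by compactness, so the contribution is exponentially small.

Within a chart, class $i$ lies in $\{s>0\}$. Substitute $s=v/r$. Since $m\le g_{ij}$ on class $i$, the rescaled integrand is at most $Cv^{\kappa-1}\ell(c\delta v)$, which is integrable. There are three cases for the base point $z$.

- If $z\in\Sigma_{ij}$, the integrand tends to $\chi h\,(v\chi)^{\kappa-1}\ell(v\chi a_V)$ times the partition weight at $z$.
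- If $z\notin\Gamma_{ij}$, then $z$ is outside the closure of class $i$, and the integrand is eventually zero.
- The remaining $z$ form a null set.

Dominated convergence proves (6), and hence part 2.

**Step 5: the minimizer.** The slope $a_W(z)$ is linear and continuous in $W$. Thus $\mathcal E$ is convex, and it is lower semicontinuous by Fatou's lemma. It is finite at $W^\circ$, so $J$ has a unique minimizer. The minimizer is nonzero because $\mathcal E(0)=\infty$. Differentiating $J(cW^\star)$ at $c=1$ gives $\|W^\star\|^2=\kappa\mathcal E(W^\star)$.

Part 2 gives $\limsup_r\inf J_r\le J(U_\delta)\le\mathcal E(W^\star)+\frac12\|U_\delta\|^2$, which tends to $J(W^\star)$ as $\delta\to0$. The minimizers of $J_r$ are therefore bounded as $r\to\infty$. Along any weakly convergent sequence of them, part 1 and weak lower semicontinuity of the norm give the matching lower bound. ∎

## Appendix C. Proof of Theorem 5.1

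### C.1 Proof of Lemma 6.1

Drop the index $t$, and put $V=W/R$ and $X=W-RU$. The next value of $X$ is $X-\eta G-\Delta U$. Since $\eta R^{-\kappa}=R\Delta$, convexity gives
$$
\begin{aligned}
\langle\eta\nabla\mathcal L(W)+\Delta U,\,X\rangle
&\ge R\Delta\,\big[F_R(V)-F_R(U)+\langle U,V-U\rangle\big]\\
&=R\Delta\,\big[J_R(V)-J_R(U)-\tfrac12\|V-U\|^2\big]\\
&\ge-R\Delta\gamma-\frac{\Delta}{2R}\|X\|^2.
\end{aligned}
$$
Expand the square and use the conditional unbiasedness of $G$:
$$
D_{t+1}\le\frac{R_{t+1}}{R_t}D_t+2R_t\Delta_t\gamma_t+2\eta_t^2\,\mathbb E\|G_t\|^2+2\Delta_t^2\|U\|^2.
$$
Dividing by $R_{t+1}$ proves the lemma. ∎

### C.2 A Priori Bounds

Let $p$ be the softmax probability vector. Then $\|\nabla l\|^2\le2B^2(1-p_y)^2\le2B^2l$, and $l$ is $B^2$-smooth. For any fixed $U$, convexity gives
$$
\mathbb E\|W_{t+1}-U\|^2\le\mathbb E\|W_t-U\|^2-2\eta_t\big(\mathbb E\mathcal L(W_t)-\mathcal L(U)\big)+\eta_t^2\,\mathbb E\|G_t\|^2.\tag{7}
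$$
The last term is at most $\eta_t\mathbb E\mathcal L(W_t)$. Summing yields
$$
\mathbb E\|W_T-U\|^2+\sum_{t<T}\eta_t\mathbb E\mathcal L(W_t)\le\|W_0-U\|^2+2s_T\mathcal L(U).\tag{8}
$$
For $U=R_TW^\circ$, Theorem 4.1 shows that the right side is $(C_0+o(1))R_T^2$, where $C_0=\|W^\circ\|^2+2\mathcal E(W^\circ)/(\kappa+2)$.

Put $N_T=\sum_{t<T}\eta_t^2\,\mathbb E\|G_t\|^2$ and $\zeta=\limsup_TN_T/R_T^2$.

- For GD, smoothness gives $\mathcal L(W_{t+1})\le\mathcal L(W_t)-\frac{\eta_t}2\|G_t\|^2$. Thus $N_T\le\mathcal L(W_0)/B^2$ and $\zeta=0$.
- For SGD, $N_T\le2B^2\sum_{t<T}\eta_t^2\,\mathbb E\mathcal L(W_t)$. Thus (8) gives $\zeta\le2B^2C_0\limsup_t\eta_t$.

### C.3 Convergence of the Iterates

Summation by parts gives
$$
\sum_{t<T}\frac{N_{t+1}-N_t}{R_{t+1}}\le\frac{N_T}{R_T}+\sum_{t<T}\frac{N_t}{R_t^2}\Delta_t\le(2\zeta+o(1))R_T.
$$
Also $\sum_{t<T}\Delta_t^2/R_{t+1}=o(R_T)$. Sum Lemma 6.1 with $U=U_\delta$, divide by $R_T$, and use (2):
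$$
\limsup_T\mathbb E\|W_T/R_T-U_\delta\|^2\le2\gamma(\delta)+4\zeta.
$$
Let $\delta\to0$ and use $R_T/r_T\to1$. This proves both statements about the iterates.

### C.4 Convergence of the Loss

For GD, Theorem 4.1 gives $\liminf_Tr_T^\kappa\mathcal L(W_T)\ge\mathcal E(W^\star)$. Fix $\omega\in(0,1)$, and let $t_0$ be the first index with $r_{t_0}\ge\omega r_T$. Then $r_{t_0}/r_T\to\omega$. Sum (7) from $t_0$ to $T-1$ with $U=r_TU_\delta$. Since the loss is nonincreasing,
$$
2(s_T-s_{t_0})\big(\mathcal L(W_T)-\mathcal L(r_TU_\delta)\big)\le\|W_{t_0}-r_TU_\delta\|^2+N_T.
$$
Therefore
$$
\limsup_Tr_T^\kappa\mathcal L(W_T)\le\mathcal E(W^\star)+\frac{(\kappa+2)\|\omega W^\star-U_\delta\|^2}{2(1-\omega^{\kappa+2})}.
$$
Let $\delta\to0$ and then $\omega\to1$. The last term vanishes, and $\mathcal E(W^\star)=\|W^\star\|^2/\kappa$. ∎

## Appendix D. Proof of Proposition 5.2

Use $W_0=0$ and $\eta_t=1/20$. Consider densities proportional to functions $\psi:\Omega\to[1,2]$ with $\psi(1)=1$. The per-sample gradient is bounded and Lipschitz in $W$, so each fixed iterate depends continuously on $\psi\in L^1$. For continuous $\psi$, Theorem 5.1 and (1) show that the limiting direction depends only on $\psi(-1)$. The values $1$ and $2$ give different directions.

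We construct continuous functions $\psi_k$ whose values at $-1$ alternate between $1$ and $2$. Start with $\psi_1=1$, $t_0=0$ and $\delta_0=1$. Given $\psi_k$, choose $t_k>t_{k-1}$ so that the direction at time $t_k$ is within $1/k$ of its limit. Next choose $0<\delta_k<\delta_{k-1}/2$ so small that any $[1,2]$-valued modification on $I_k=(-1-\delta_k,-1+\delta_k)$ moves that direction by at most $1/k$. Obtain $\psi_{k+1}$ by a continuous modification of this kind that switches the value at $-1$.

Away from $-1$, the sequence is locally eventually constant. Its limit $\psi$ is continuous there and agrees with $\psi_k$ outside $I_k$. Under $\psi$, the directions at times $t_k$ have different limits along odd and even $k$. ∎

## Appendix E. Proof of Theorem 5.3

Hats denote empirical versions. Inequality (8) and the bound $N_T\le\widehat{\mathcal L}(W_0)/B^2=O(1)$ hold for every sample.

We use two standard bounds (van der Vaart and Wellner, 1996, Sections 2.3, 2.6 and 2.14; Ledoux and Talagrand, 1991, Theorem 4.12). Let $S$ be an event, let $X$ be a random vector in $\mathcal H$ with $\|X\|\le B$, and let $\varphi$ be monotone and $1$-Lipschitz. Consider the functions $\mathbf 1_S\,\varphi(\langle w,X\rangle)$ with $\|w\|\le A$. The expected uniform deviation of their empirical means is at most
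$$
C\big(|\varphi(0)|+AB\big)\sqrt{\mathbb P(S)/n},
$$
by symmetrization and contraction. If $\dim\mathcal H<\infty$ and $|\varphi|\le2$, it is also at most $C_{\dim\mathcal H}\sqrt{\mathbb P(S)/n}$. This is the maximal inequality for a VC-subgraph class with envelope $2\cdot\mathbf 1_S$.

**Step 1: one scale.** Let $r=r(n)\to\infty$ be deterministic. Suppose that $r^{\kappa+2}=o(n)$, or that $\dim\mathcal H<\infty$ and $r^\kappa=o(n)$. We claim that, for each fixed $U\in\mathcal C+\delta W^\circ$,
$$
\widehat F_r(U)=\mathcal E(U)+o_P(1),\qquad\inf\widehat J_r\ge J(W^\star)-o_P(1).\tag{9}
$$
Since $l(rU;x)\le\log K$, the variance of $\widehat F_r(U)$ is at most $r^\kappa F_r(U)\log K/n\to0$. This proves the first claim.

For the second, it suffices to consider the ball $\|V\|^2\le2J(W^\star)$. On this ball, $\sup|\widehat Q_{ij}-Q_{ij}|=O_P(n^{-1/2})$. Each slab has probability $O(r^{-\kappa})$, so for fixed $k$,
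$$
\sup|\widehat M_{k,r}-M_{k,r}|=O_P\big(\sqrt{r^{\kappa+2}/n}\big).
$$
In finite dimension the bound is $O_P(\sqrt{r^\kappa/n})$.

By a diagonal argument, every subsequence has a further subsequence along which all these countably many deviations vanish almost surely. Fix such an outcome, and let $V_n\rightharpoonup V$ in the ball. The inequalities $\widehat F_r\ge r^{\kappa+1}\widehat Q_{ij}$ and $\widehat F_r\ge\widehat M_{k,r}$, together with Step 2 of Appendix B and (5), give $\liminf\widehat F_r(V_n)\ge\mathcal E(V)$. Weak compactness of the ball now proves the second claim.

**Step 2: a range of scales.** We have $\inf\widehat J_r=\inf_W\{r^\kappa\widehat{\mathcal L}(W)+\|W\|^2/(2r^2)\}$. Also, $\widehat{\mathcal L}(rU)$ is nonincreasing in $r$ for $U\in\mathcal C$. Hence, for $r'\le r\le\lambda r'$,
$$
\inf\widehat J_r\ge\lambda^{-2}\inf\widehat J_{r'},\qquad\widehat J_r(U)\le\lambda^\kappa\widehat J_{r'}(U).
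$$
Assume the hypothesis of part 1 and fix $\omega,\delta\in(0,1)$. Apply (9) on a finite geometric grid of ratio $\lambda$, and then let $\lambda\downarrow1$. This gives
$$
\sup_{\omega R_T\le r\le R_T}\big(\widehat J_r(U_\delta)-\inf\widehat J_r\big)\le\gamma(\delta)+o_P(1).
$$

**Step 3: proof of part 1.** Let $t_0$ be the first index with $R_{t_0}\ge\omega R_T$. By (8) with $U=R_{t_0}W^\circ$, and by (9),
$$
\|W_{t_0}-R_{t_0}U_\delta\|^2\le(C+o_P(1))R_{t_0}^2,
$$
with $C$ independent of $\omega$ and $\delta$. Summing Lemma 6.1 from $t_0$ to $T-1$ gives
$$
\|W_T/R_T-U_\delta\|^2\le C\omega+2\gamma(\delta)+o_P(1).
$$
Let $\omega,\delta\to0$.

**Step 4: proof of part 2.** Fix $\omega>0$, put $\lambda=\omega r_T$, and let $m_n$ be the minimum of $m$ over the sample. By (3),
$$
\mathbb P(m\le s)\le\mathcal L(W^\circ/s)/\ell(1)=O(s^\kappa)\quad\text{as }s\to0.
$$
Since $n/\lambda^\kappa\to0$, a union bound gives $\lambda m_n\to\infty$ in probability. The inequalities $z/K\le\log(1+z)\le z$ hold on $[0,K-1]$. With Markov's inequality, they give
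$$
\widehat{\mathcal L}(2\lambda W^\circ)\le Ke^{-\lambda m_n}\widehat{\mathcal L}(\lambda W^\circ)=o_P(r_T^{-\kappa}).
$$
Now (8) with $U=2\lambda W^\circ$ yields $\|W_T\|/r_T\le4\omega\|W^\circ\|+o_P(1)$. Let $\omega\to0$. ∎

## Appendix F. Proof of Theorem 5.4

We use three published results.

- **Gradient inequality** (Łojasiewicz, 1965). Let $Q\ge0$ be analytic near a compact set $N$. There are $c>0$ and an integer $k\ge2$ such that $\|\nabla Q\|\ge cQ^{1-1/k}$ at all points of $N$ where $Q$ is sufficiently small.
- **Kurdyka's inequality** (Kurdyka, 1998, Theorem 1). Let $\Lambda>0$ be $C^1$ and globally subanalytic on a bounded open set. There is a positive, increasing $C^1$ function $\Psi$ such that $\|\nabla(\Psi\circ\Lambda)\|\ge1$ wherever $\Lambda$ is sufficiently small.
- **Thom stratification** (Hironaka, 1977; Kurdyka and Parusiński, 1994). The zero set of an analytic function $Q$ has a locally finite partition into analytic manifolds with the following property. If $u_n\to u$, $Q(u)=0\ne Q(u_n)$, and $\nabla Q(u_n)/\|\nabla Q(u_n)\|$ converges, then its limit is orthogonal to the stratum through $u$.

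Gradients in $u$ are taken on the unit sphere.

**Step 1: an exact decomposition.** Write $\theta=ru$ with $\|u\|=1$, and let $\varepsilon=r^{-L}$. Since $\ell(v)=\ell(|v|)+(-v)_+$, we have $\mathcal L(\theta)=\varepsilon(A+P)$, where
$$
A=\varepsilon^{-1}\mathbb E\,\ell(|f_u|/\varepsilon),\qquad P=Q(u)/\varepsilon^2,\qquad Q(u)=\mathbb E(-yf_u)_+.
$$
The surface $\Sigma$ is analytic. Use coordinates $x+s\nu(x)$ near it, with $y=\operatorname{sign}s$. In these coordinates the input law is $w(x,s)\,d\sigma\,ds$ with $w$ analytic.

For $u$ near a point of $\mathcal M$, we have $\partial_sf_u>0$ in a thin tube and $yf_u\ge c$ outside it. For small $v$, the equation $f_u=v$ therefore has a unique analytic solution $s=s(u,x,v)$. The density $p_u$ of the random variable $f_u$ near zero, and the function $Q$, are given by
$$
p_u(v)=\int_\Sigma\frac{w}{\partial_sf_u}\bigg|_{s=s(u,x,v)}d\sigma,\qquad Q(u)=-\int_\Sigma\int_0^{s(u,x,0)}f_u\,w\,ds\,d\sigma.
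$$
Both are analytic for $u$ in an open neighborhood $\mathcal U$ of $\mathcal M$, in which $\mathcal M=\{Q=0\}$. We fix a Thom stratification of this zero set. The analytic function $\mathcal E(u)=\frac{\pi^2}6p_u(0)>0$ extends the energy to $\mathcal U$.

Let $\phi$ be a smooth cutoff with small support that equals $1$ near zero. Then
$$
A=\int\ell(|v|)\,\phi(\varepsilon v)\,p_u(\varepsilon v)\,dv+\varepsilon^{-1}\mathbb E\big[(1-\phi(f_u))\,\ell(|f_u|/\varepsilon)\big].
$$
The second term and its first derivatives are $O(e^{-c/\varepsilon})$. Thus $A-\mathcal E$, $\nabla_uA-\nabla\mathcal E$ and $\varepsilon\partial_\varepsilon A$ are all $O(\varepsilon)$, uniformly on compact subsets of $\mathcal U$.

Change time by $d\tau=r^{-L-2}dt$, and use primes for derivatives in $\tau$. Gradient flow becomes
$$
u'=-\nabla_u(\mathcal E+P)+O(\varepsilon),\qquad(\log\varepsilon)'=-L^2\big(\mathcal E-P+O(\varepsilon)\big).\tag{10}
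$$
By hypothesis, $u$ eventually stays in the interior of a finite union $N\subset\mathcal U$ of closed balls, and $Q,\varepsilon\to0$. Since $(\log\varepsilon)'\ge-C$, we have $\tau\to\infty$.

**Step 2: the term $P$ vanishes.** Suppose that $u\in N$, that $Q$ and $\varepsilon$ are small, and that $P\ge\varepsilon^{1/k}$. The gradient inequality gives
$$
\|\nabla_uP\|\ge cPQ^{-1/k}=c\,\varepsilon^{-2/k}P^{1-1/k}.
$$
This is at least $cP$ and at least $c\varepsilon^{-1/k}$. By (10),
$$
\Big(\log\frac P{\varepsilon^{1/k}}\Big)'\le-\frac{\|\nabla_uP\|^2}{2P}+C\le-\frac{c^2}2\varepsilon^{-1/k}+C\le-1.\tag{11}
$$
Hence $P\le\varepsilon^{1/k}$ for all large $\tau$.

**Step 3: the direction converges.** Set $z=\varepsilon^{1/(3k)}$, so that $P\le z^3$. Define
$$
\Lambda(u,z)=\mathcal E(u)+Q(u)z^{-6k}+z^2.
$$
Along the trajectory, $\partial_z\Lambda=2z-6kP/z=2z+O(z^2)$. By (10), $-Cz\le z'\le-cz$ and $u'=-\nabla_u\Lambda+O(z^{3k})$. For small $z$, it follows that
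$$
\Lambda'\le-c\|\nabla\Lambda\|^2<0,\qquad\|(u',z')\|\le C\|\nabla\Lambda\|.\tag{12}
$$
Thus $\Lambda$ decreases to a limit $\Lambda_\infty$. Apply Kurdyka's inequality to $\Lambda-\Lambda_\infty$ on
$$
\{u\in\operatorname{int}N,\ 0<z<1,\ Q(u)<z^{6k},\ \Lambda>\Lambda_\infty\}.
$$
To make this a Euclidean open set, extend the functions to an annulus so that they are constant along rays in $u$. With (12), we obtain $\|(u',z')\|\le-C\,\big(\Psi(\Lambda-\Lambda_\infty)\big)'$ for large $\tau$. The path has finite length, so $u\to u^\star\in\mathcal M$.

**Step 4: stationarity and rates.** By (12), $\|\nabla\Lambda\|^2$ is integrable in $\tau$. Along some sequence of times, therefore,
$$
\nabla\mathcal E(u_n)+\varepsilon_n^{-2}\nabla Q(u_n)\to0.
$$
If $\nabla\mathcal E(u^\star)=0$, then $u^\star$ is critical. Otherwise $\nabla Q(u_n)\ne0$ for large $n$, so $Q(u_n)>0$, and the normalized gradients of $Q$ converge to $-\nabla\mathcal E(u^\star)/\|\nabla\mathcal E(u^\star)\|$. The Thom property makes this vector orthogonal to the stratum of $u^\star$, so $u^\star$ is again critical.

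Since $P\to0$, equation (10) gives $\frac d{dt}r^{L+2}\to L(L+2)\mathcal E(u^\star)$. Also $r^L\mathcal L=A+P\to\mathcal E(u^\star)$. These are the stated rates.

**Step 5: an open set of initializations.** Let $\mathcal E_0$ be the value of $\mathcal E$ on $\mathcal K$, and choose a small compact neighborhood $N\subset\mathcal U$ of $\mathcal K$. By compactness, there is $\delta>0$ such that $\mathcal E>\mathcal E_0+\delta$ at every point of $\partial N$ with $Q\le\delta$.

Initialize with $u\in\operatorname{int}N$, with $\varepsilon$ sufficiently small, and with $P<\varepsilon^{1/k}$ and $\Lambda<\mathcal E_0+\delta$. These conditions define a nonempty open set. While $u\in N$, inequality (11) preserves $P\le\varepsilon^{1/k}$, and (10) and (12) show that $\varepsilon$ and $\Lambda$ decrease. Hence $Q\le\delta$ and $\mathcal E<\mathcal E_0+\delta$, so $u$ never reaches $\partial N$. By (10), $\frac{d}{dt}r^{L+2}$ stays between two positive constants. The flow therefore exists for all time, $r\to\infty$, and $Q\to0$. These are the hypotheses of the theorem. ∎
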